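# COMPRESS THE OUTCOME, KEEP THE SHAPE: WHICH RESPONSE RESTRICTIONS SURVIVE CERTIFIED INSTRUMENTAL VARIABLE COMPRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mean-preserving random rounding shrinks an instrumental-variable (IV) bounding problem and keeps its bounds valid, provided that potential outcomes are unrestricted. Applications often restrict them through monotonicity, additivity, complementarity or concavity. We determine which of these assumptions may still be imposed after compression. Every closed convex restriction that is independent of the outcome's origin and unit falls into one of four classes. *Ordinal* restrictions survive barycentric rounding on every mesh. The remaining *unimodular* restrictions survive exactly the equally spaced meshes. The remaining *zero–one* restrictions survive no mesh with more knots than there are treatments, yet they survive binomial kernels of every order. All other restrictions survive no finite-valued kernel on the outcome range. Monotone response, two-factor additivity, three-factor additivity and concave response represent the four classes. We also characterize the kernels that preserve every compressible restriction: they are randomly weighted averages of independent coin tosses, and the binomial kernel is the unique most accurate one. Three-factor additivity already raises the least worst-case rounding variance with $m$ values from $1/(4(m-1)^2)$ to exactly $1/(4(m-1))$. Finally, the damage from an unpreserved assumption need not shrink with the mesh. Under concavity, with a binary instrument and an arbitrarily fine mesh, a true effect near $-1/7$ can produce compressed bounds concentrated near $+1/7$.

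## 1 THE PROBLEM: WHICH ASSUMPTIONS REMAIN TRUE AFTER COMPRESSION?

Sharp IV bounds optimize over distributions of latent response types (Balke & Pearl, 1997). With $J$ treatments and $n$ outcome values there are $n^J$ potential-outcome vectors. Mirzanejad (2026) lowers this count to $m^J$ by randomly rounding each outcome to one of $m$ values without changing its mean. The resulting bounds contain the original ones. Assumptions about how *treatment* responds to the instrument carry over, and the retained values can be chosen adaptively.

IV bounds are often wide, so analysts also make assumptions about how the *outcome* responds to treatment. The response may be increasing or concave in the dose (Manski, 1997). The components of a combined treatment may be additive or complementary (Twinam, 2017). These assumptions link the $J$ potential outcomes of a unit, and the existing certificate does not cover them. Its latent map rounds the coordinates independently, which can turn $Y_0=Y_1$ into $Y_0>Y_1$. For monotonicity, a common random number repairs the argument. This suggests a general question:

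> *For which assumptions on potential outcomes can one compress the data, impose the same assumption on the smaller problem, and still obtain valid bounds?*

We answer it for all convex shape restrictions, allowing nonlocal kernels and arbitrary dependence between the rounded coordinates.

**Why this is more than dependent rounding.** Dependent rounding starts from a known vector and may tailor every marginal to that vector. An analyst sees only one potential outcome per unit. The law of its rounded value must therefore be fixed without knowing the other coordinates, and it must be compatible with every admissible choice of them. The kernel is itself an unknown, and an impossibility result has to exclude all kernels.

**Contributions.** **(i) Classification.** We identify the compressible shape restrictions and, for each, the meshes that preserve it (Theorem 2). **(ii) Universal kernels.** We describe all kernels that preserve every compressible restriction and show that the binomial kernel is the best of them (Theorem 4, Corollary 5). **(iii) The exact cost of additivity.** For three additive factors, we find the least rounding variance for every equally spaced support and every budget (Theorem 6). **(iv) Wrong conclusions.** Under concavity, compression can certify the wrong sign however fine the mesh is (Theorem 7). **(v) Anytime bounds.** Every compressible restriction admits valid finite surrogates that converge to the sharp set, even for continuous outcomes (Proposition 9).

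**Operational significance.** Table 1 gives the admissible compressions for standard assumptions. Only the kernel applied to the data changes. The downstream solver imposes the original restriction on the retained values.

## 2 RELATED WORK AND WHAT IS NEW

**Compression and discretization of causal bounds.** The closest work is Mirzanejad (2026), which builds on the barycentric splitting of Pagès & Wilbertz (2012). It treats restrictions on treatment types and on certain mixed moments, and its necessity theorem concerns product lifts. Bai et al. (2024) allow restrictions on outcome types and handle continuous outcomes by partitioning their range. Obradović (2024) distinguishes assumptions inherited by a discretized outcome from those that must be posited for it anew. We know of no earlier classification of the restrictions that survive mean-preserving compression.

**Integer polyhedra and controlled rounding.** For one fixed mesh, our question is an integrality question. Chervet et al. (2018, Theorem 1.4) show that a rational cone has integer vertices in every integer box exactly when the span of each face has a totally unimodular basis. Their Proposition 3.8 shows that box-integrality of dilations, once lost, does not return. These results underlie the equally spaced part of Theorem 2, and we do not claim them. Appendix A.4 reproves what is needed, using the regular spaces of Tutte (1956). The contrast between two and three factors resembles controlled rounding of tables, which is always possible in two dimensions and can fail in three (Causey et al., 1985; Cox, 1987). Level-set decompositions are standard for order polytopes (Stanley, 1986).

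**Bernstein operators and exchangeability.** The binomial kernel is the classical Bernstein operator. Berens & DeVore (1980) show that it is optimal among polynomial operators that reproduce affine functions and preserve convexity of every order. Our competitors are arbitrary kernels with arbitrary knots, and our constraint concerns couplings. The proof of Theorem 4 is an elementary instance of the representation of processes with exchangeable increments (Kallenberg, 1973).

To our knowledge, the following are new: the exact criterion for compressibility by any kernel, the fact that every non-ordinal restriction forces equal spacing, the identification of the universal kernels, the exact variance under additivity, and the sign reversal.

## 3 CERTIFIED COMPRESSION UNDER SHAPE RESTRICTIONS

The instrument takes values $z\in\{0,\dots,K-1\}$ and the treatment takes values $d\in\{0,\dots,J-1\}$. Normalize the outcome range to $[0,1]$. The outcome space $G$ is either $[0,1]$ or a finite subset containing $0$ and $1$. Write $G_k=\{0,1/k,\dots,1\}$.

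A *restriction* is a nonempty closed set $P\subseteq[0,1]^J$ of admissible vectors $\mathbf Y=(Y_0,\dots,Y_{J-1})$. Let $\mathcal R$ be the set of admissible treatment vectors $\mathbf D=(D_0,\dots,D_{K-1})$. Under exclusion and random assignment, a law $q$ of $(\mathbf Y,\mathbf D)$ induces the observed law $p=(p_z)_z$, where $p_z$ is the law of $(Y_{D_z},D_z)$. For a target $\theta(q)=\gamma+\sum_d\alpha_d\mathbb E_q[Y_d]$, the sharp identified set is

$$\mathcal I_G(p)=\{\theta(q): q\text{ is a law on }(P\cap G^J)\times\mathcal R\text{ inducing }p\}.$$

A *kernel on $G$ with $m$ values* consists of an $m$-point set $r\subset[0,1]$ and a measurable family $(T_y)_{y\in G}$ of laws on $r$, where $T_y$ has mean $y$. Necessarily $T_0=\delta_0$ and $T_1=\delta_1$. Let $V_T(y)$ be the variance of $T_y$. Applying $T$ to the observed outcome gives the law $Tp$ and the compressed set $\mathcal I_r(Tp)$, which is computed under the same $P$. Two families of kernels will recur:

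- A *mesh* with knots $r$ splits $y$ between its two neighboring knots and leaves each knot fixed.
- The *binomial kernel* $B_k$ sends $y$ to $\mathrm{Binomial}(k,y)/k$, with values in $G_k$.

A *$T$-rounding* of $x\in P$ is a random vector $X\in P$ with $X_d\sim T_{x_d}$ for every $d$. We say that $T$ *preserves $P$ on $G$* if every $x\in P\cap G^J$ has a $T$-rounding. When $G$ is not mentioned it is $[0,1]$, which amounts to preservation on every finite support.

**Lemma 1 (Validity is equivalent to rounding).** *The inclusion*

$$\boxed{\mathcal I_G(p)\subseteq\mathcal I_r(Tp)}$$

*holds for all $K$, $\mathcal R$, $\theta$ and $p$ if and only if $T$ preserves $P$ on $G$.*

Thus a failure of preservation is a failure of the bounds themselves, whatever latent map one proposes.

Call $P$ a *shape restriction* if $P=C\cap[0,1]^J$ for a closed convex cone $C\subseteq\mathbb R^J$ containing $\pm\mathbf 1$. These are the closed convex assumptions that are unaffected by a change of origin or unit $y\mapsto a+by$, $b>0$. A linear subspace is *regular* if each of its nonzero vectors of inclusion-minimal support is a multiple of a $\{0,\pm1\}$-vector. We call a shape restriction

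- **ordinal** if $(\varphi(x_d))_d\in P$ whenever $x\in P$ and $\varphi:[0,1]\to[0,1]$ is nondecreasing and fixes $0$ and $1$;
- **unimodular** if $C$ is polyhedral and every face of $C$ spans a regular subspace;
- **zero–one** if every extreme point of $P$ lies in $\{0,1\}^J$.

The last condition says that each admissible response is a mixture of admissible all-or-nothing responses.

**Theorem 2 (Classification).** *For shape restrictions, ordinal implies unimodular, and unimodular implies zero–one. Every binomial kernel preserves every zero–one restriction. Moreover:*

1. *If $P$ is ordinal, every mesh preserves $P$.*
2. *If $P$ is unimodular but not ordinal, a mesh preserves $P$ if and only if its knots are equally spaced.*
3. *If $P$ is zero–one but not unimodular, there is $k^\star\in\{1,\dots,J-1\}$ such that the meshes preserving $P$ are exactly $G_1,\dots,G_{k^\star}$.*
4. *If $P$ is not zero–one, no kernel on $[0,1]$ preserves $P$. There are arbitrarily large finite supports on which the identity is the only kernel preserving $P$.*

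In particular, a shape restriction is compressible by some kernel exactly when it is compressible to two values.

**Why the theorem holds.** An inequality that is tight at $x$ stays tight under any mean-preserving rounding. Fixing enough coordinates therefore freezes the others.

Suppose $P$ has an extreme point with a coordinate $\tau\in(0,1)$. A kernel that fixes $a$ and $b$ must then fix $a+\tau(b-a)$. Starting from $0$ and $1$, this produces infinitely many fixed values.

If there is no such extreme point, each $x\in P$ is the mean of a random zero–one vertex. The average of $k$ independent copies of that vertex lies in $P$, and its marginals are binomial however the vertex was drawn.

Finally, a non-ordinal zero–one polytope has an edge along which one coordinate rises while another falls. That edge forces $a+c-b$ to be a knot whenever $a<b<c$ are knots, which gives equal spacing. Appendices A.2–A.5 contain the proof.

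The first class can be characterized without convexity. Define ordinal restrictions by the same condition for general closed $P$.

**Proposition 3 (Free choice of knots).** *A restriction is preserved by every mesh if and only if it is ordinal.*

This covers nonconvex assumptions such as single-peaked response. It also shows that the unconstrained knot selection in Mirzanejad (2026, Algorithm 1) is valid for all designs and supports precisely under ordinal restrictions.

### 3.1 Why the binomial kernel is the canonical choice

Call a kernel on $[0,1]$ *universal* if it preserves every zero–one restriction, for every $J$. When treatments are indexed by $s\in\{0,1\}^N$, *$N$-factor additivity* is the restriction $Y_s=\beta_0+\sum_i\beta_is_i$, with coefficients that may vary across units.

**Theorem 4 (Universal kernels).** *For a kernel $T$ on $[0,1]$ with $k+1$ values, the following are equivalent:*

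*(a) $T$ is universal.*

*(b) $T$ preserves $N$-factor additivity for every $N$.*

*(c) There is a random probability vector $(w_1,\dots,w_k)$ such that, for all $y$,*

$$T_y=\operatorname{Law}\Big(\sum_{i=1}^k w_i\xi_i\Big),\qquad \xi_1,\dots,\xi_k\ \text{i.i.d. Bernoulli}(y),\ \text{independent of }w. \tag{1}$$

**Corollary 5 (Optimality and uniqueness).** *A universal kernel with $k+1$ values satisfies $V_T(y)\ge y(1-y)/k$. Equality at any one $y\in(0,1)$ forces $T=B_k$. Under additivity in any number of binary factors, every design, target and observed law satisfies*

$$\mathcal I_{[0,1]}(p)\subseteq\mathcal I_{G_k}(B_kp)\subseteq\mathcal I_r(Tp).$$

**Proof mechanism.** Round the response in which each of $N$ factors contributes $1/N$. The rounded contributions are nonnegative, and their partial sums take at most $k+1$ values. Hence at most $k$ contributions are nonzero. Switching on a random fraction $y$ of the factors selects these few contributions almost independently, which gives (1) as $N\to\infty$. See Appendix A.6.

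## 4 WHAT AN ASSUMPTION COSTS: RESOLUTION OR VALIDITY

Any kernel on $[0,1]$ with $m$ values leaves a gap of length at least $1/(m-1)$. Its variance at the midpoint of that gap is at least $1/(4(m-1)^2)$. The equally spaced mesh attains this worst-case variance, so unimodular restrictions cost nothing by this measure. A third additive factor changes the order in $m$, even for kernels designed for that one restriction.

**Theorem 6 (Exact cost of three-factor additivity).** *Let $G$ consist of $n\ge3$ equally spaced points, and let $2\le m\le n$. Every kernel with $m$ values that preserves three-factor additivity on $G$ satisfies*

$$V_T(y)\ \ge\ \frac{n-m}{(m-1)(n-2)}\,y(1-y)\qquad\text{for all }y\in G. \tag{2}$$

*A hypergeometric kernel preserves the restriction and attains equality at every $y$. On $[0,1]$, the least value of $\sup_yV_T(y)$ among preserving kernels is $1/(4(m-1))$, and $B_{m-1}$ attains it.*

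The proof, in Appendix A.7, shows that three additive factors force the variance to be a quadratic function of $y$. The limited number of retained values then bounds its coefficient.

The counterexample behind Lemma 1 makes the compressed problem infeasible, which an analyst would notice. A failure can also go unnoticed.

**Theorem 7 (Sign reversal on every fine mesh).** *Let $J=3$ and $K=2$. Leave treatment responses unrestricted, impose concavity $2Y_1\ge Y_0+Y_2$, and take $\theta=\mathbb E[Y_2-Y_0]$. For every mesh whose smallest positive knot is $\Delta<1/5$, there is a population satisfying the model for which*

$$\theta=-\frac{1+5\Delta}{7},\qquad \mathcal I_r(Tp)=\Big[\frac{1-5\Delta}{7},\ \frac{1-3\Delta}{7}\Big].$$

*Proof.* Take the following population, whose responses are concave and whose effect is as stated.

| mass | $(D_0,D_1)$ | $(Y_0,Y_1,Y_2)$ |
|---|---|---|
| $4/7$ | $(0,1)$ | $(\Delta,\Delta/2,0)$ |
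| $2/7$ | $(2,2)$ | $(1,1,0)$ |
| $1/7$ | $(0,2)$ | $(\Delta,1,1)$ |

Write observed cells as $(D,Y)$. After compression, arm $0$ has mass $5/7$ at $(0,\Delta)$ and $2/7$ at $(2,0)$. Arm $1$ has mass $2/7$ at each of $(1,0)$, $(1,\Delta)$ and $(2,0)$, and mass $1/7$ at $(2,1)$.

Consider any feasible surrogate law. Units in cell $(1,0)$ of arm $1$ have $Y_1=0$, so concavity gives $Y_0=Y_2=0$. In arm $0$ they must occupy cell $(2,0)$, and they fill it. All other units therefore have $Y_0=\Delta$, and $\mathbb E[Y_0]=5\Delta/7$. Units in cell $(1,\Delta)$ have $Y_0=Y_1=\Delta$, so $0\le Y_2\le\Delta$. Hence $\mathbb E[Y_2]\in[1/7,(1+2\Delta)/7]$.

Both ends are attained by giving the four cells of arm $1$, in order, the responses $(0,0,0)$, $(\Delta,\Delta,t)$, $(\Delta,1,0)$ and $(\Delta,1,1)$, with $t\in\{0,\Delta\}$. Mixtures give the values in between. ∎

The obstruction for concavity persists on ordinary grids and under wider definitions of a kernel.

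**Proposition 8 (Concavity resists three repairs).** *Let $P$ be concave response at $J\ge3$ equally spaced doses.*

1. *On every grid $G_N$, only the identity preserves $P$.*
2. *No finite-valued mean-preserving kernel on $[0,1]$ admits concave roundings of all $x\in P$, even if its values may lie anywhere in $\mathbb R$.*
3. *For $J=4$, preservation remains impossible if each treatment has its own kernel on $[0,1]$.*

For compressible restrictions, the loss of sharpness vanishes as the budget grows.

**Proposition 9 (Anytime bounds).** *Let $P$ be zero–one, and let $p$ be any observed law compatible with the model on $[0,1]$. The intervals $\mathcal I_{G_k}(B_kp)$ contain $\mathcal I_{[0,1]}(p)$, and their endpoints converge to its endpoints. If $P$ is unimodular, the same holds for the meshes $G_k$.*

**Anytime procedure.** Solve the surrogate for increasing $k$ and intersect the intervals obtained so far, as in Mirzanejad (2026, Proposition 7). Every stage is valid, and the intersections decrease to the sharp set. Appendices A.8 and A.9 prove Propositions 8 and 9.

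## 5 EXAMPLES: MONOTONICITY, ADDITIVITY, COMPLEMENTARITY, AND CONCAVITY

Table 1: Standard assumptions and their classes in Theorem 2. Each factor has at least two levels, and doses are equally spaced.

| Assumption on individual responses | Class | Valid meshes | Binomial kernels |
|---|---|---|---|
| Monotone in any partial order | 1 | all | valid |
| Additive in two factors, any numbers of levels | 2 | equally spaced | valid |
| Supermodular in two factors, one with at most three levels | 2 | equally spaced | valid |
| Additive in $N\ge3$ binary factors | 3 | $\{0,1\}$ only | valid |
| Supermodular in three binary factors | 4 | none | invalid |
| Concave, increasing concave, convex or linear, $J\ge3$ | 4 | none | invalid |

**Monotonicity.** Nondecreasing maps preserve each inequality $x_d\le x_{d'}$, so the restriction is ordinal.

**Two factors.** For a directed graph, the space of potential differences $(\pi_u-\pi_v)_{(u,v)}$ along its edges is regular. Indeed, given a nonzero vector in this space, thresholding $\pi$ at a suitable level gives a nonzero $\{0,\pm1\}$-vector in the space with no larger support. Vectors with the same minimal support are proportional. Additive arrays $x_{ij}=a_i+b_j$ form such a space on a complete bipartite graph, so two-factor additivity is unimodular.

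With rows $i=0,1,2$, supermodularity says that $x_{0j}-x_{1j}$ is nonincreasing in $j$ and $x_{2j}-x_{1j}$ is nondecreasing. The span of a face is defined by requiring each difference to be constant on certain blocks of columns. It is parametrized by $x_{1j}=\pi_j-\pi_*$ and $x_{ij}=\pi_j-\pi_{(i,\text{block of }j)}$ for $i=0,2$, so it is again a space of potential differences. The two-row case omits row $0$.

Neither restriction is ordinal. The array $x_{ij}=(\mathbf 1\{i\ge1\}+\mathbf 1\{j\ge1\})/2$ satisfies both, while $\mathbf 1\{x_{ij}>0\}$ satisfies neither.

**Three or more additive factors.** Put $\ell_i(s)=s_i$ if $\beta_i\ge0$ and $\ell_i(s)=1-s_i$ otherwise. For any $N$, an additive $x\in P$ is the convex combination

$$x=(\min x)\,\mathbf 1+\sum_i|\beta_i|\,\ell_i+(1-\max x)\,\mathbf 0, \tag{3}$$

so $P$ is zero–one. If $x$ has entries in $G_k$, all weights are multiples of $1/k$, and $x$ is an average of $k$ vertices.

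For $N\ge3$, take $x_s=(s_1+s_2+s_3)/4$ and the mesh $G_2$, holding any further factors at zero. A rounding has $X_{000}=0$ and $X_{110}=X_{101}=X_{011}=1/2$. Additivity forces $X_{100}=1/4$, which is not a knot. Hence $P$ is in class 3 with $k^\star=1$.

**Three complementary factors.** Take $x_s=\max(s_1+s_2+s_3-1,0)/2$. Suppose $x$ is the midpoint of two points of $P$. Both share its zero and one entries, and both satisfy its tight constraint $x_{111}+x_{100}=x_{110}+x_{101}$ and the two symmetric ones. These equations force the three remaining entries to equal $1/2$. Thus $x$ is a fractional extreme point.

**Curvature.** Take $x_d=d/(J-1)$. If $x$ is the midpoint of two points of $P$, both have end values $0$ and $1$ and vanishing second differences. So $x$ is a fractional extreme point under each of the four assumptions.

## 6 DISCUSSION AND CONCLUSION

A convex shape restriction can be carried through compression exactly when its extreme responses are all-or-nothing. Among such restrictions, free choice of knots requires an ordinal assumption, and arbitrarily fine meshes require a unimodular one. Binomial kernels work in every compressible case.

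The classification uses one kernel for all treatments, with values inside the outcome range. Proposition 8 relaxes these conditions for concavity only. Validity is required across IV designs, so a non-preserving kernel may still be harmless for a particular design or dataset. The results also concern imposing the *same* assumption after compression. One can instead weaken each inequality $h^Tx\le0$ to $h^Tx\le\|h\|_1\Delta$ on a mesh with largest gap $\Delta$, since rounding moves no coordinate by more than $\Delta$. Theorem 7 shows that omitting this small correction can cause an error of constant size. Finally, we have not determined the optimal variance for every individual restriction in class 3.

## REPRODUCIBILITY STATEMENT

The paper uses no data or numerical computation. All proofs appear in the text or in Appendix A.

## A COMPLETE PROOFS

Every rounding takes finitely many values. Statements about roundings hold almost surely.

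### A.1 The rounding criterion: proof of Lemma 1

Suppose $T$ preserves $P$ on $G$. The laws of the roundings of $x$ form a nonempty polytope, defined by a fixed linear system whose right side is measurable in $x$. Select its element of minimum Euclidean norm, which is measurable in $x$.

Given a feasible $q$, draw $(\mathbf Y,\mathbf D)\sim q$ and then draw $X$ from the selected rounding of $\mathbf Y$. The pair $(X,\mathbf D)$ lies in $(P\cap r^J)\times\mathcal R$. Conditionally on $(\mathbf Y,\mathbf D)$, the coordinate $X_d$ has law $T_{Y_d}$. Therefore $\mathbb E[X_d]=\mathbb E[Y_d]$, and $(X_{D_z},D_z)$ has law $(Tp)_z$. This proves the inclusion.

Conversely, fix $x\in P\cap G^J$. Take $K=J$ and the population in which $\mathbf Y=x$ and $D_z=z$ for all $z$. Its identified set is nonempty, so the inclusion supplies a feasible surrogate law. Under that law $D_z=z$, and the $z$th potential outcome has distribution $T_{x_z}$. Its outcome vector is a $T$-rounding of $x$. ∎

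### A.2 Ordinal restrictions: proof of Proposition 3

Call $\varphi:[0,1]\to[0,1]$ *admissible* if it is nondecreasing and fixes $0$ and $1$, and apply it to vectors coordinatewise.

Suppose $P$ is ordinal. Fix a mesh and let $U$ be uniform on $(0,1)$. For $y$ between consecutive knots $a<b$, put $\varphi_U(y)=b$ if $U<(y-a)/(b-a)$, and $\varphi_U(y)=a$ otherwise. This map is admissible and $\varphi_U(y)\sim T_y$. Thus $\varphi_U(x)$ is a rounding of $x$.

Conversely, suppose every mesh preserves $P$. We show that $\varphi(x)\in P$ for all $x\in P$ and admissible $\varphi$, by downward induction on the number $t\le J$ of distinct values of $x$ in $(0,1)$. For $0=u_0<u_1<\dots<u_t<u_{t+1}=1$, let $x(u)$ be obtained by replacing those values, in order, by $u_1,\dots,u_t$.

Suppose $x(u)\in P$. Choose $i$ and $u_{i-1}<a<u_i<b<u_{i+1}$. Round $x(u)$ on the mesh with knots $a$, $b$ and $u_j$ for $j\ne i$. The coordinates equal to $u_i$ move to $a$ or $b$, and the others stay fixed.

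If, for some such choices, a realization $x'$ uses both $a$ and $b$, then $x'\in P$ has $t+1$ interior values. Every $\varphi(x)$ is an admissible image of $x'$, so the induction hypothesis finishes the proof. This case cannot occur when $t=J$.

Otherwise, the coordinates equal to $u_i$ always move together, and each destination has positive probability. Hence $u_i$ can be replaced by any value in $(u_{i-1},u_{i+1})$ without leaving $P$. Such moves connect any two increasing tuples: lower the entries to the coordinatewise minimum in increasing order of $i$, and then raise them in decreasing order. So every $x(u)$ lies in $P$. Each $\varphi(x)$ is a limit of such points, and $P$ is closed. ∎

### A.3 Frozen coordinates and equal spacing

From here through Appendix A.5, $P=C\cap[0,1]^J$ is a shape restriction.

**Lemma A.1 (Freezing).** *Let $v\in P$, and let $I$ contain every index $d$ with $v_d\in\{0,1\}$. Suppose $v$ is an extreme point of $\{u\in P:u_I=v_I\}$. Let $0\le a<b\le1$ and $x=a\mathbf 1+(b-a)v$. Then $x\in P$, and any rounding $X$ of $x$ with $X_I=x_I$ equals $x$.*

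*Proof.* The cone $C$ contains $\pm\mathbf 1$, so $x\in P$. For $\varepsilon\in(0,1)$, put

$$W=v+\varepsilon\,\frac{X-x}{b-a}=(1-\varepsilon)v+\varepsilon\,\frac{X-a\mathbf 1}{b-a}\in C.$$

Then $W_I=v_I$. Off $I$, the coordinates of $v$ lie in $(0,1)$, so $W\in P$ for small $\varepsilon$. Since $\mathbb E[W]=v$, extremality gives $W=v$. ∎

**Lemma A.2 (An edge with mixed signs).** *If $P$ is zero–one and not ordinal, it has an edge whose endpoints are incomparable in the coordinatewise order.*

*Proof.* Suppose the endpoints of every edge are comparable. We show that $P$ is ordinal. Write $|v|=\sum_dv_d$.

Let $v,v'$ be vertices, and let $Q$ be the face of $P$ obtained by fixing the coordinates on which they agree. The functional $|\cdot|$ is nonconstant on every edge, so it has a unique maximizer $u$ on $Q$. Every vertex of $Q$ is joined to $u$ by an edge path along which $|\cdot|$ increases. By comparability, each step goes up coordinatewise. Hence $u\ge v\vee v'$, and the definition of $Q$ gives equality. So $v\vee v'$ is a vertex. By minimizing instead, so is $v\wedge v'$.

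For $x\in P$, choose a convex representation $x=\sum_v\lambda_vv$ by vertices that maximizes $\sum_v\lambda_v|v|^2$. If two incomparable vertices had positive weight, moving equal weight from them to their join and meet would preserve $x$ and increase the objective. The vertices used therefore form a chain. Every level set $\mathbf 1\{x\ge t\}$ with $0<t\le1$ is a member of this chain, so it lies in $P$.

Let $0=t_0<\dots<t_l=1$ list the values of $x$ together with $0$ and $1$. For admissible $\varphi$,

$$\varphi(x)=\sum_{j=1}^l\big(\varphi(t_j)-\varphi(t_{j-1})\big)\,\mathbf 1\{x\ge t_j\}$$

is a convex combination of points of $P$. ∎

**Lemma A.3 (Equal spacing).** *If $P$ is zero–one and not ordinal, every mesh preserving $P$ is equally spaced.*

*Proof.* Take an edge $[v,v']$ as in Lemma A.2 and consecutive knots $a<b<c$. Put $\tau=(b-a)/(c-a)$, $u=(1-\tau)v+\tau v'$ and $I=\{d:v_d\le v'_d\}$. The set $I$ contains every index at which $u$ is $0$ or $1$.

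Any two points of $P$ with midpoint $u$ lie on the edge. A coordinate with $v_d<v'_d$ belongs to $I$ and determines the position on that edge. So $u$ satisfies the hypothesis of Lemma A.1.

On $I$, the entries of $x=a\mathbf 1+(c-a)u$ are the knots $a$, $b$ or $c$. A rounding of $x$ fixes them, and therefore equals $x$. At a coordinate with $v_d>v'_d$ we have $x_d=a+c-b$, so this value is a knot. It lies strictly between $a$ and $c$, hence equals $b$. Thus adjacent gaps are equal. ∎

### A.4 Equally spaced meshes

Let $C$ be polyhedral. For $x\in C$, let $F(x)$ be the smallest face containing $x$, and let $L(x)$ be its span. Call $x$ *pinned* if no nonzero vector of $L(x)$ vanishes at all the integer coordinates of $x$. Parts (a) and (b) below are, in different language, results of Chervet et al. (2018).

**Lemma A.4.** *(a) The mesh $G_k$ preserves $P$ if and only if every pinned point of $C\cap[0,k]^J$ is an integer vector.*

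*(b) If $P$ is unimodular, every pinned point is an integer vector. The converse holds when $P$ is zero–one.*

*(c) If $P$ is zero–one and a noninteger pinned point exists, then one exists in $[0,J]^J$.*

*Proof.* (a) Multiply outcomes by $k$, so that the knots are integers. A rounding $X$ of $x$ lies in $F(x)$ and agrees with $x$ at its integer coordinates. If $x$ is pinned, then $X=x$, so $x$ is an integer vector.

Conversely, for $x\in C\cap[0,k]^J$, let $Q=\prod_d[\lfloor x_d\rfloor,\lceil x_d\rceil]$. Every vertex $v$ of $C\cap Q$ is pinned: a nonzero $u\in L(v)$ vanishing at the integer coordinates of $v$ would give $v\pm\varepsilon u\in C\cap Q$ for small $\varepsilon$. So $x$ is the mean of a random integer point of $C\cap Q$. Each coordinate of that point is supported on the neighboring integers and has the correct mean, which is the required marginal.

(b) Let $P$ be unimodular and $x$ pinned. Choose a minimal set $I$ of integer coordinates of $x$ such that restriction $L(x)\to\mathbb R^I$ is injective. By minimality it is bijective. Let $e^i\in L(x)$ restrict to the $i$th unit vector. Any vector of $L(x)$ supported inside the support of $e^i$ vanishes on $I\setminus\{i\}$, so it is a multiple of $e^i$. Thus $e^i$ has minimal support and an entry equal to $1$. By regularity it is an integer vector, and so is $x=\sum_{i\in I}x_ie^i$.

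For the converse, let $P$ be zero–one. Then $C$ is generated by $\pm\mathbf 1$ and the vertices of $P$, so each face $F$ has an integer point $v$ in its relative interior. Let $u\in\operatorname{span}F$ have minimal support, scaled so that $\|u\|_\infty=1$. For a large integer $t$, the point $x=tv+u$ is in the relative interior of $F$. Its integer coordinates include all those outside the support of $u$ and at least one inside it. By minimality of that support, $x$ is pinned. So $x$ is an integer vector, and $u\in\{0,\pm1\}^J$.

(c) Let $x$ be pinned and noninteger. By Carathéodory's theorem for cones in $\mathbb R^J/\mathbb R\mathbf 1$,

$$x=\lambda_0\mathbf 1+\sum_{i=1}^t\lambda_iv^i,$$

where $t\le J-1$, the $v^i$ are vertices of $P$, and $\lambda_i>0$ for $i\ge1$. Shift the coefficients by integers so that $\lambda_0\in[0,1)$ and the others lie in $(0,1]$. The resulting point $x'$ lies in $C\cap[0,J]^J$. A face contains either $x$ or $x'$ exactly when it contains all the $v^i$, so $L(x')=L(x)$. Since $x-x'$ is an integer vector, $x'$ is pinned and noninteger. ∎

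### A.5 Proof of Theorem 2

**Binomial kernels.** Let $P$ be zero–one and $x\in P$. Choose a random vertex with mean $x$, and let $W^1,\dots,W^k$ be independent copies. Then $X=k^{-1}\sum_iW^i$ lies in $P$ by convexity, and $kX_d\sim\mathrm{Binomial}(k,x_d)$.

**The implications.** If the mesh $G_1$ preserves $P$, every point of $P$ is a mixture of zero–one points of $P$, so $P$ is zero–one. By Lemma A.4(a,b), unimodular restrictions are preserved by every $G_k$, and hence are zero–one. By Proposition 3, ordinal restrictions are preserved by every mesh. They are therefore zero–one, and then unimodular by Lemma A.4.

**Classes 1–3.** Class 1 follows from Proposition 3. Class 2 follows from Lemmas A.3 and A.4(a,b). In class 3, Lemma A.3 leaves only the meshes $G_k$. By Lemma A.4(a), the values of $k$ that work form an initial segment of the positive integers. The segment contains $1$, because the mesh $G_1$ is $B_1$. It omits $J$ by Lemma A.4(b,c).

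**Class 4.** Let $v\notin\{0,1\}^J$ be an extreme point of $P$. Put $S_0=\{0,1\}$ and

$$S_{j+1}=S_j\cup\{a+(b-a)v_d:\ a<b\text{ consecutive in }S_j,\ 0\le d<J\}.$$

These sets are finite, and $|S_j|\ge2^j+1$. Suppose $T$ preserves $P$ on a support containing $S_j$. It fixes $0$ and $1$. If it fixes every point of $S_i$ with $i<j$, apply Lemma A.1 with $I=\{d:v_d\in\{0,1\}\}$ to each consecutive pair $a<b$ in $S_i$. This shows that $T$ fixes every point of $S_{i+1}$. Hence $T$ is the identity on $S_j$. A preserving kernel on $[0,1]$ would fix every $S_j$ and so have infinitely many values. ∎

### A.6 Universal kernels: proofs of Theorem 4 and Corollary 5

**(c) implies (a).** Take $W^1,\dots,W^k$ as in Appendix A.5, independently of $w$. Then $\sum_iw_iW^i$ is a $T$-rounding.

**(a) implies (b).** Additivity is zero–one by (3).

**(b) implies (c).** Fix $N\ge k$, and let $X$ be a rounding of $x_s=|s|/N$, $s\in\{0,1\}^N$. Since $X_{\mathbf 0}=0$ and $X_{\mathbf 1}=1$, additivity gives $X_s=\sum_i\beta_is_i$ with $\beta_i\ge0$ and $\sum_i\beta_i=1$. The partial sums of the $\beta_i$, including $0$, lie in the $(k+1)$-point set $r$. So at most $k$ of the $\beta_i$ are nonzero. Let $w^{(N)}$ list the $k$ largest in decreasing order, breaking ties by index.

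Choose $s$ uniformly among the vectors with $j$ ones, independently of $X$. Then $X_s\sim T_{j/N}$. Conditionally on $X$, the entries of $s$ at the $k$ selected indices are draws without replacement from an urn with $j$ ones and $N-j$ zeros. Hence $T_{j/N}$ is the law of $\sum_iw_i^{(N)}\xi_i^{(N)}$, where these draws $\xi^{(N)}$ are independent of $w^{(N)}$.

Let $N\to\infty$ along a subsequence of the factorials on which $w^{(N)}$ converges in law to some $w$. For rational $y$, take $j=Ny$. The draws converge in law to independent Bernoulli$(y)$ variables, which proves (1) for rational $y$.

For $y<y'$, round the two-factor response $(x_{00},x_{10},x_{01},x_{11})=(0,y,y'-y,y')$. Then $X_{11}=X_{10}+X_{01}\ge X_{10}$, so $T_y([t,1])$ is nondecreasing in $y$ for each $t$. On the rationals it agrees with the corresponding probability in (1), which is a polynomial in $y$. The two therefore agree everywhere. ∎

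**Proof of Corollary 5.** By (1),

$$V_T(y)=y(1-y)\,\mathbb E\sum_iw_i^2\ \ge\ y(1-y)/k.$$

For $0<y<1$, equality holds only when $w=(1/k,\dots,1/k)$ almost surely, that is, when $T=B_k$.

Let $R_{j/k}$ be the law of $\sum_iw_i\xi_i$ given $\sum_i\xi_i=j$. It does not depend on $y\in(0,1)$, is supported on $r$, and has mean $j/k$. So $R$ is a kernel on $G_k$ with $T=RB_k$. By (3), an additive $x$ with entries in $G_k$ is an average of vertices $v^1,\dots,v^k$. For a uniform permutation $\sigma$ independent of $w$, the vector $\sum_iw_iv^{\sigma(i)}$ is an $R$-rounding of $x$. Apply Lemma 1 first to $B_k$ and then to $R$. ∎

### A.7 The exact variance: proof of Theorem 6

Put $N=n-1$ and $k=m-1$, and let $M(y)$ be the second moment of $T_y$.

**The variance is quadratic.** For $y\in G_N$ with $y+3/N\le1$, round $x_s=y+|s|/N$, $s\in\{0,1\}^3$. Each realization of $X_s$ is affine in $s$, so $X_s^2$ has degree at most two and $\sum_s(-1)^{|s|}X_s^2=0$. Taking expectations gives

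$$M(y)-3M(y+1/N)+3M(y+2/N)-M(y+3/N)=0.$$

Thus $M$ agrees on $G_N$ with a polynomial of degree at most two; for $N=2$ this is automatic. Since $V_T(0)=V_T(1)=0$, we have $V_T(y)=c\,y(1-y)$ on $G_N$ for some $c$.

**The coefficient.** For $j=0,\dots,N-1$, round $x_s=(js_1+s_2)/N$. The pair $(X_{100},X_{110})$ has marginals $T_{j/N}$ and $T_{(j+1)/N}$. Its difference is $X_{010}$, which is nonnegative and has law $T_{1/N}$.

Join these couplings into a Markov chain $0=U_0\le U_1\le\dots\le U_N=1$ with values in $r$. The chain has at most $k$ nonzero increments, and they sum to one. By Cauchy–Schwarz, their squares sum to at least $1/k$. Therefore

$$\frac1k\ \le\ N\,M(1/N)=c\Big(1-\frac1N\Big)+\frac1N.$$

This gives $c\ge(N-k)/(k(N-1))$, which is (2).

**Attainment.** Let $T_y$ be the law of the average of $k$ draws without replacement from $Ny$ ones and $N(1-y)$ zeros. Its variance is $y(1-y)(N-k)/(k(N-1))$. By (3), each additive $x$ with entries in $G_N$ is an average of $N$ vertices. Averaging $k$ of them, drawn without replacement, gives a $T$-rounding.

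**The interval.** Restrict a preserving kernel on $[0,1]$ to $G_N$, and let $N\to\infty$ through even values. Then (2) gives $V_T(1/2)\ge1/(4k)$. The kernel $B_k$ preserves additivity and has maximal variance $1/(4k)$. ∎

### A.8 Concavity: proof of Proposition 8

Let $y$ be an interior point of $G_N$, and round the concave response $(y-1/N,\ y,\ y+1/N,\ \dots,\ y+1/N)$. The variable $2X_1-X_0-X_2$ is nonnegative and has mean zero, so

$$X_1=(X_0+X_2)/2. \tag{4}$$

**Part 1.** Equation (4) gives $2V_T(y)\le V_T(y-1/N)+V_T(y+1/N)$. Thus $V_T$ is a nonnegative convex sequence that vanishes at both ends. It vanishes identically.

**Part 2.** Let $\delta>0$ be the smallest distance between two values of the kernel, and let $M(y)$ again be the second moment. The slope $S=X_2-X_1$ has mean $1/N$ and satisfies $S^2\ge\delta|S|$. By (4),

$$M(y-1/N)-2M(y)+M(y+1/N)=2\,\mathbb E[S^2]\ge2\delta/N.$$

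So $M(y)-\delta Ny^2$ is convex on $G_N$. For even $N$ this yields $M(0)-2M(1/2)+M(1)\ge\delta N/2$, which is false for large $N$.

**Part 3.** Let $A_d$ be the set of values fixed by the kernel for treatment $d$. It is finite and contains $0$ and $1$. A concave rounding of an affine response is affine, so if two of its coordinates are fixed, all four are. The response $(0,1/3,2/3,1)$ gives $1/3\in A_1$.

For $a\in A_1\cap[1/3,1)$, the response

$$\big((3a-1)/2,\ a,\ (1+a)/2,\ 1\big)$$

gives $(1+a)/2\in A_2$. Reversing the order of the doses gives the same implication from $A_2$ to $A_1$. Iteration produces a strictly increasing infinite sequence in $A_1\cup A_2$, a contradiction. ∎

### A.9 Convergence: proof of Proposition 9

Containment follows from Lemma 1 and Theorem 2. Let $q_k$ attain the upper endpoint of the $k$th surrogate. These laws live on the compact space $P\times\mathcal R$. Choose a weakly convergent subsequence, with limit $q$, along which $\theta(q_k)$ tends to its limit superior.

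For each $z$, the map $(\mathbf Y,\mathbf D)\mapsto(Y_{D_z},D_z)$ is continuous. The rounding variance is at most $1/(4k)$, so the compressed observed laws converge weakly to $p$. Hence $q$ induces $p$. The target is weakly continuous, so

$$\limsup_k\theta(q_k)=\theta(q)\in\mathcal I_{[0,1]}(p).$$

Together with containment, this proves convergence of the upper endpoints. Applying the argument to $-\theta$ gives the lower endpoints. ∎
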